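\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\rate}{\mathit{cr}}
\newcommand{\dc}{\textit{DataCopyDetect}}

\title{Detecting Data-Copying in Generative Models:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee, Dasgupta and Chaudhuri (2023) gave an algorithm that estimates how often a generative model copies its training data, and bounded its sample complexity using Vapnik--Chervonenkis theory. We give a short proof of the same guarantee for the same algorithm, using only elementary binomial tail bounds. The proof also shows that retuning one parameter removes the ambient dimension from the bound. Finally, we derive their lower bound from a single coupling.
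\end{abstract}

\section{Introduction}

A generative model that hands back its training examples can look excellent while having learned very little, so it is useful to measure how often this happens. \citet{BDC23}, henceforth BDC, formalized this quantity as the \emph{data-copy rate}. It is the probability that the model's output lands in a small ball around a training point that the model heavily overweights. Their main result, Theorem 5.1, states that their algorithm \dc{} estimates this rate with tolerance $\eps$ and confidence $1-\delta$ from
\[
O\left(\frac{d\ln\frac{d}{\delta\eps p_\eps}}{\eps^2p_\eps}\right)
\]
training points in $\R^d$. Here $p_\eps$ measures the smoothness of the data distribution.

Their proof applies the relative-deviation form of the Vapnik--Chervonenkis (VC) theorem to all balls in $\R^d$, once for the training sample and once for a generated sample. Each application is followed by its own computation converting deviations into ratios. Two observations make both the VC theorem and these computations unnecessary.

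First, the algorithm only inspects balls centered at training points, and balls with a common center are nested. Consider all the balls around one center for which a count of $j$ sample points would be too high. If any of them contains $j$ points, then their union contains at least $j$. That union is a single fixed set, so one binomial tail bound handles all of these balls.

Second, errors are best measured between \emph{square roots}. On this scale a binomial count has a tail bound that does not depend on its mean. One inequality then gives relative accuracy for large balls and additive accuracy for all balls, and we need both.

These observations yield one short lemma, which we prove from Markov's inequality and apply to both samples. The dimension never appears in it. As a result, the factor $d$ above comes only from BDC's choice of a parameter, and can be removed.

We also give a short proof of BDC's lower bound, their Theorem 6.1. The original takes six lemmas, including a martingale occupancy estimate and an exact count of posterior probabilities. Ours exchanges the masses of two circles.

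\subsection{Related Work}

Data-copying was introduced by \citet{MCD20}, who gave a global three-sample test. The point-wise definition, the regularity condition and the algorithm studied here are all due to BDC. From their analysis we keep the plan of comparing the detected region with the true ones, and the device of ignoring balls of generated mass below $\eps/2n$. The hard instances made of light and heavy circles are also adapted from theirs. Later work has considered exact tests for memorization \citep{MB26} and the statistical cost of avoiding it \citep{Bi26}. We know of no other proof of either of BDC's two bounds.

Our tools are classical. Tail bounds for the square root of a binomial go back to \citet{Oka59}. Reducing a nested family to finitely many sets is the idea behind the usual proof of the Glivenko--Cantelli theorem. Finer variance-sensitive bounds for nested families are known \citep{BM23,Ree24}, but we do not need them. \citet[Theorem 3.4]{GAR19} observed, using VC bounds, that restricting to balls centered at sample points removes the dimension from nearest neighbor estimates. The lower bound is an instance of Le Cam's method.

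\section{The Definition of Data-Copying}

Let $p$ be a data distribution on $\R^d$ and let $S=(x_1,\dots,x_n)\sim p^n$. An arbitrary, possibly randomized, generative algorithm $A$ turns $S$ into a distribution $q$. We write $B(x,r)$ for the closed ball of radius $r\ge0$ about $x$, and call it a \emph{training ball} if $x\in S$. Sample points are always counted with multiplicity.

\begin{definition}
A training ball $B$ is \textbf{$(\lambda,\gamma)$-copying} if $q(B)\ge\lambda p(B)$ and $p(B)\le\gamma$. The \textbf{data-copy rate} is the $q$-mass of the union of all such balls.
\end{definition}

The user chooses $\lambda>1$ and $0<\gamma<1$. Since masses can only be estimated, both thresholds are given some slack. We call a training ball
\begin{itemize}
\item \emph{strongly copying} if it is $\big(\lambda(1+\eps),\,\gamma/(1+\eps)\big)$-copying;
\item \emph{weakly copying} if it is $\big(\lambda/(1+\eps),\,\gamma(1+\eps)\big)$-copying.
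\end{itemize}
The corresponding data-copy rates are denoted by $\rate_q^{-\eps}$ and $\rate_q^{\eps}$.

\begin{definition}\label{def:complexity}
A \textbf{detector} receives $S$, may draw any number of samples from $q$, and returns a number. Its answer is \textbf{correct} if it lies in $[\rate_q^{-\eps}-\eps,\ \rate_q^{\eps}+\eps]$. Its \textbf{sample complexity} $m_p(\eps,\delta)$ is the least $n_0$ such that, for all $n\ge n_0$ and all $\lambda$, $\gamma$ and $A$, it returns an incorrect answer with probability at most $\delta$.
\end{definition}

We take $0<\eps<1$ and $0<\delta\le\frac12$. For $\eps\ge1$ every answer in $[0,1]$ is correct, and a larger $\delta$ can be replaced by $\frac12$.

\section{Regular Distributions}

A copying ball may be far too small for its $p$-mass to be estimated by counting. BDC therefore assume that small masses follow a power law.

\begin{definition}\label{def:regular}
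For $a,a'\ge0$, write $a\approx_c a'$ if $a\le ca'$ and $a'\le ca$. Given an integer $k>0$, the distribution $p$ is \textbf{$k$-regular} if for each $\eps>0$ there is $p_\eps\in(0,1]$ such that
\[
p(B(x,s))\approx_{1+\eps/3}(s/r)^k\,p(B(x,r))
\]
whenever $x$ is in the support of $p$, $0<s<r$, and $p(B(x,r))\le p_\eps$.
\end{definition}

As in BDC's theorem, the detector is given $k$.

\subsection{Counting points in concentric balls}

The next lemma is our replacement for the VC theorem. It needs no regularity, so it applies to $q$ as well as to $p$. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:nested}
Let $\mu$ be any distribution on $\R^d$, let $x\in\R^d$ and $t>0$ be fixed, and let $Z\sim\mu^N$. With probability at least $1-2Ne^{-t^2}$, every ball $B$ centered at $x$ satisfies
\[
\Big|\sqrt{|Z\cap B|}-\sqrt{N\mu(B)}\Big|\le t.
\]
\end{lemma}

To pass from square roots to ratios, set $\eta=\eps/12$ and $\theta=(1-\eta)^{-2}$. Squaring gives
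\begin{equation}\label{eq:ratio}
\big|\sqrt a-\sqrt{a'}\big|\le\eta\sqrt a\quad\Longrightarrow\quad a\approx_\theta a'.
\end{equation}
We will lose a factor $\theta$ on each of two samples and a factor $1+\eps/3$ to regularity. This is affordable, because
\begin{equation}\label{eq:budget}
\theta^2(1+\eps/3)\le\frac{1+\eps/3}{1-\eps/3}\le1+\eps.
\end{equation}

\subsection{Estimation at the training points}\label{sec:est}

BDC's subroutine $Est$ has an integer parameter $b$. Let $\rho_i=\min\{r>0:|S\cap B(x_i,r)|=b\}$. The subroutine counts points at radii above $\rho_i$ and rescales below it:
\[
\hat p(B(x_i,r))=
\begin{cases}
|S\cap B(x_i,r)|/n, & r\ge\rho_i,\\[2pt]
(r/\rho_i)^k\,b/n, & r<\rho_i.
\end{cases}
\]
This estimate is nondecreasing in $r$ and vanishes at $r=0$.

\paragraph{Ties.} BDC's algorithm and proof both presuppose that $\rho_i$ exists, that is, that tied distances do not make the count jump over $b$. For $2\le b\le n$ this holds almost surely if spheres centered in the support of $p$ have zero mass. We make no such assumption on $p$. If some $\rho_i$ does not exist, the algorithm is undefined and gives no answer, and we do not count such a run as incorrect. Proposition~\ref{prop:ties} shows that no tie-breaking rule can extend the theorem to these runs.

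\begin{proposition}\label{prop:est}
Let $p$ be $k$-regular, and suppose that
\begin{equation}\label{eq:b}
\frac{576}{\eps^2}\ln\frac{6n^2}{\delta}\ \le\ b\ \le\ \frac{np_\eps}{2}.
\end{equation}
With probability at least $1-\delta/3$, we have $\hat p(B)\approx_{\theta(1+\eps/3)}p(B)$ for every training ball $B$ on which $\hat p$ is defined.
\end{proposition}

\section{The Detection Algorithm}

In our notation, BDC's algorithm \dc{}, with integer parameters $b$, $m$ and $u$, is as follows.
\begin{enumerate}
\item Draw $T\sim q^m$ and put $\hat q(B)=|T\cap B|/m$. Say that a training ball $B$ \emph{passes} if $\hat q(B)\ge\lambda\hat p(B)$ and $\hat p(B)\le\gamma$.
\item For each $i$, the \emph{candidate radii} are $0$ and the distances $\|z-x_i\|$ for $z\in T$. Let $B_i^*$ be the largest passing ball about $x_i$ with a candidate radius. (Radius $0$ always passes.)
\item Draw a fresh sample $U\sim q^u$, and return the fraction of it that lies in $\bigcup_iB_i^*$.
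\end{enumerate}
The values used in BDC's proofs are, up to rounding upward,
\begin{equation}\label{eq:bdc}
b=\frac{400(d+2)}{\eps^2}\ln\frac{16n}{\delta},\quad
m=\frac{2048(d+2)n^2}{\eps^4}\ln\frac{98304(d+2)n^2}{\delta\eps^4},\quad
u=\frac{20}{\eps^2}\ln\frac1\delta.
\end{equation}
(Their pseudocode omits the logarithm in $u$, but their proof includes it.)

\subsection{Performance of the algorithm}

\begin{theorem}\label{thm:upper}
Let $p$ be $k$-regular. Suppose that $b$ satisfies \eqref{eq:b}, and that
\begin{equation}\label{eq:mu}
m\ge\frac{576n^2}{\eps^4}\ln\frac{6nm}{\delta},\qquad u\ge\frac{2}{\eps^2}\ln\frac6\delta.
\end{equation}
Then, for all $\lambda$, $\gamma$ and $A$, \dc{} returns an incorrect answer with probability at most $\delta$. In particular:
\begin{enumerate}
\item[(a)] With the parameters \eqref{eq:bdc}, $\displaystyle m_p(\eps,\delta)=O\left(\frac{d\ln\frac{d}{\delta\eps p_\eps}}{\eps^2p_\eps}\right)$.
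\item[(b)] If $b$ is lowered to $\lceil576\eps^{-2}\ln(6n^2/\delta)\rceil$, then $\displaystyle m_p(\eps,\delta)=O\left(\frac{\ln\frac{1}{\delta\eps p_\eps}}{\eps^2p_\eps}\right)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Part (a) is BDC's Theorem 5.1. They leave open the gap in $d$ and $\eps$ between their upper and lower bounds, and part (b) closes the gap in $d$. In neither part does the algorithm need to know $p_\eps$.

The proof compares the \emph{masses} of the detected and true regions, whereas BDC compare their radii. This lets us account exactly for the finite list of candidate radii, a point their proof treats informally.

\section{Can the assumptions be weakened?}

BDC's Theorem 6.1 shows that the dependence on $1/p_\eps$ is unavoidable. In its statement, $p_\eps$ means the supremum of the values allowed by Definition~\ref{def:regular}. As in their construction, we take $d\ge2$ in this section.

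\begin{theorem}\label{thm:lower}
Let $\eps=\delta=\frac13$. For every detector and every integer $\kappa\ge1$, there is a $1$-regular distribution $p$ with $\frac1{9\kappa}\le p_\eps\le\frac1\kappa$ and $m_p(\eps,\delta)>\kappa$.
\end{theorem}

The data lie on many circles, some light and some twice as heavy. The generator outputs the circle through one training point, and the detector has to decide which kind it is. With only $\kappa$ points, exchanging that circle's mass with another's usually leaves the sample unchanged. Our instance uses $\lambda=3\kappa$, as Definition~\ref{def:complexity} permits. BDC's longer argument gives the extra information that $\lambda=13$ suffices when $\kappa$ is large.

A similar example justifies our treatment of ties. If a detector must answer on every sample, then no bound in terms of $d$, $\eps$, $\delta$ and $p_\eps$ is possible.

\begin{proposition}\label{prop:ties}
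Let $\eps=\frac13$ and $\delta=\frac1{10}$. For every detector that always answers and every $n\ge3$, there is a $1$-regular distribution $p$ that allows $p_\eps=\frac12$ and has $m_p(\eps,\delta)>n$.
\end{proposition}

\section{Conclusion}

The guarantee for \dc{} rests on one elementary fact about concentric balls, and the training sample it requires need not grow with the ambient dimension. For fixed $\eps$ and $\delta$, the upper bound is now within a factor $O(\ln(2/p_\eps))$ of the lower bound. We have not determined whether this logarithm, or the factor $\eps^{-2}$, is necessary.

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{app:lemma}--\ref{app:upper} contain the whole proof of the main theorem. The last two sections are independent of them.

\subsection{Proof of Lemma~\ref{lem:nested}}\label{app:lemma}

\begin{proof}
First fix a Borel set $W$, and let $X=|Z\cap W|$ and $a=\sqrt{N\mu(W)}$. We claim that
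\begin{equation}\label{eq:binomial}
\Pr\big[\sqrt X\ge a+t\big]\le e^{-t^2},\qquad \Pr\big[\sqrt X\le a-t\big]\le e^{-t^2}.
\end{equation}
Let $y=a+t$ or $y=a-t$, respectively. Suppose that $a,y>0$, and put $s=y/a$. The event in question implies $s^X\ge s^{y^2}$, while $\mathbb E\,s^X=(1+(s-1)\mu(W))^N\le e^{(s-1)a^2}$. By Markov's inequality and $1/s\le e^{1/s-1}$, its probability is at most
\[
\exp\big((1/s-1)y^2+(s-1)a^2\big)=e^{-(y-a)^2}=e^{-t^2}.
\]
If $a=0$ or $y<0$, the event is null. If $y=0$, it has probability $(1-\mu(W))^N\le e^{-a^2}=e^{-t^2}$. This proves \eqref{eq:binomial}.

Now consider balls centered at $x$. For $1\le j\le N$, let $W_j$ be the union of those with $\sqrt{N\mu(B)}<\sqrt j-t$, if there are any. They are nested, so $\sqrt{N\mu(W_j)}\le\sqrt j-t$. If one of them contains exactly $j$ sample points, then $|Z\cap W_j|\ge j$. By \eqref{eq:binomial}, this has probability at most $e^{-t^2}$.

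Likewise, for $0\le j<N$, let $W_j'$ be the intersection of those with $\sqrt{N\mu(B)}>\sqrt j+t$, if there are any. Then $\sqrt{N\mu(W_j')}\ge\sqrt j+t$. If one of them contains exactly $j$ sample points, then $|Z\cap W_j'|\le j$, which again has probability at most $e^{-t^2}$.

Any ball that violates the lemma triggers one of these at most $2N$ events.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}

\begin{proof}
Let $t=\sqrt{\ln(6n^2/\delta)}\ge1$. Replacing $x_i$ in $S$ by a fresh draw from $p$ gives an i.i.d.\ sample that is independent of $x_i$, so Lemma~\ref{lem:nested} applies to it with center $x_i$. The replacement changes each count, and hence its square root, by at most $1$. By a union bound over $i$, with probability at least $1-\delta/3$ every training ball satisfies
\[
\Big|\sqrt{|S\cap B|}-\sqrt{np(B)}\Big|\le t+1\le2t\le\eta\sqrt b .
\]
For $r\ge\rho_i$, the ball $B=B(x_i,r)$ holds at least $b$ points, so \eqref{eq:ratio} gives $\hat p(B)\approx_\theta p(B)$. In particular, $p(B(x_i,\rho_i))\le2b/n\le p_\eps$. Almost surely $x_i$ is in the support of $p$, so for $0<r<\rho_i$ regularity gives
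\[
\hat p(B(x_i,r))=(r/\rho_i)^k\,\hat p(B(x_i,\rho_i))\ \approx_\theta\ (r/\rho_i)^k\,p(B(x_i,\rho_i))\ \approx_{1+\eps/3}\ p(B(x_i,r)).
\]
Letting $r\downarrow0$ covers $r=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Condition on $S$ and $q$, and suppose that the algorithm is defined and that the conclusion of Proposition~\ref{prop:est} holds. Put $\tau=\eps/(2n)$. Apply Lemma~\ref{lem:nested} to $T$ at each of the $n$ centers, with $t^2=\ln(6nm/\delta)$. With probability at least $1-\delta/3$, every training ball satisfies
\begin{equation}\label{eq:q}
\Big|\sqrt{\hat q(B)}-\sqrt{q(B)}\Big|\le\frac{t}{\sqrt m}\le\eta\tau .
\end{equation}
Assume this as well. If $q(B)>\tau$, then $\tau\le\sqrt{q(B)}$, so $\hat q(B)\approx_\theta q(B)$ by \eqref{eq:ratio}. By \eqref{eq:budget}, the error factors of $\hat p$ and $\hat q$ multiply to at most $1+\eps$. Hence, for training balls with $q(B)>\tau$,
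\begin{equation}\label{eq:chain}
B\text{ is strongly copying}\ \Longrightarrow\ B\text{ passes}\ \Longrightarrow\ B\text{ is weakly copying}.
\end{equation}
Let $R=\bigcup_iB_i^*$ be the detected region.

\medskip\noindent\textbf{Claim 1:} $q(R)\le\rate_q^{\eps}+\eps/2$.

Each $B_i^*$ passes. By \eqref{eq:chain}, it is weakly copying or has $q$-mass at most $\tau$. The balls of the second kind contribute at most $n\tau=\eps/2$.

\medskip\noindent\textbf{Claim 2:} $q(R)\ge\rate_q^{-\eps}-\eps/2$.

It suffices to show that $q(B\setminus B_i^*)\le\tau$ for each strongly copying ball $B$ about $x_i$. Indeed, these balls are nested, so their union obeys the same bound, and we can sum over $i$.

We may assume $q(B)>\tau$, so that $B$ passes by \eqref{eq:chain}. Round its radius down to a candidate radius, obtaining $B'\subseteq B$. This preserves $\hat q$ and does not increase $\hat p$. Thus $B'$ passes, and so $B'\subseteq B_i^*$. Since $\hat q(B')=\hat q(B)$, two uses of \eqref{eq:q} give
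\[
q(B\setminus B_i^*)\le q(B)-q(B')\le2\Big(\sqrt{q(B)}-\sqrt{q(B')}\Big)\le4\eta\tau\le\tau,
\]
which proves the claim.

\medskip
Given $T$, the output is the average of $u$ independent Bernoulli variables with mean $q(R)$. By the inequality of \citet{Hoe63}, it differs from $q(R)$ by more than $\eps/2$ with probability at most $2e^{-u\eps^2/2}\le\delta/3$. Otherwise it is correct, by the two claims. The three failure probabilities sum to at most $\delta$.

\medskip\noindent\textbf{Parts (a) and (b).} It remains to check the parameters. For $a,c,N>0$,
\begin{equation}\label{eq:log}
N\ge2a\ln(2ac)\quad\Longrightarrow\quad a\ln(cN)=a\ln(2ac)+a\ln\frac N{2a}\le N.
\end{equation}
So the condition on $m$ holds whenever $m\ge1152n^2\eps^{-4}\ln\big(6912n^3/(\delta\eps^4)\big)$, and the value in \eqref{eq:bdc} exceeds this. The lower bounds on $b$ and $u$ are immediate in both parts. Finally, $b\le K\eps^{-2}\ln(16n/\delta)$, with $K=401(d+2)$ in (a) and $K=1153$ in (b). By \eqref{eq:log}, the remaining condition $b\le np_\eps/2$ holds for all
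\[
n\ge\frac{4K}{\eps^2p_\eps}\ln\frac{64K}{\delta\eps^2p_\eps}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{Step 1: the distributions.} Fix $3\kappa$ unit circles at pairwise distances at least $3$. Let $\mathcal P$ consist of the distributions that are uniform on each circle, with $2\kappa$ \emph{light} circles of mass $\frac1{4\kappa}$ and $\kappa$ \emph{heavy} circles of mass $\frac1{2\kappa}$. If $x$ lies on a circle of mass $w$ and $0<r\le2$, then
\begin{equation}\label{eq:arc}
p(B(x,r))=\frac{wr}{\pi}\,g(r),\qquad\text{where } g(r)=\frac{\arcsin(r/2)}{r/2}.
\end{equation}
The function $g$ increases from $g(0^+)=1$, and small mass forces small radius, so $p$ is $1$-regular.

A ball of mass at most $\frac1{8\kappa}$ covers at most half of its circle, so its radius is at most $\sqrt2$. Since $g(\sqrt2)=\pi/\sqrt8<\frac{10}9=1+\frac\eps3$, we get $p_\eps\ge\frac1{8\kappa}$. Since $g(2)=\frac\pi2>\frac{10}9$, a ball of radius $2$ on a light circle shows that $p_\eps\le\frac1{4\kappa}$.

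\medskip\noindent\textbf{Step 2: the generator.} Take $n=\kappa$, $\lambda=3\kappa$ and $\gamma=\frac12$. Let $q$ be uniform on the circle $C$ through $x_1$. (If $S$ is regarded as unordered, the generator picks a random point of it to serve as $x_1$.) Thus $q$ equals $p$ conditioned on the training ball $B=B(x_1,2)$.

If $p(B)=\frac1{4\kappa}$, then $B$ is strongly copying, because $\lambda(1+\eps)=4\kappa$ and $p(B)\le\frac38$. So $\rate_q^{-\eps}=1$, and a correct answer is at least $\frac23$.

If $p(B)=\frac1{2\kappa}$, then $q\le2\kappa p$ as measures, while $\lambda/(1+\eps)=9\kappa/4>2\kappa$. So every weakly copying ball is $q$-null, $\rate_q^{\eps}=0$, and a correct answer is at most $\frac13$.

\medskip\noindent\textbf{Step 3: the coupling.} Draw $p$ uniformly from $\mathcal P$. Then $C$ is light or heavy with probability $\frac12$ each. Conditioned on either case, $(p,C)$ is uniform among pairs of that kind. Given the pair, $x_1$ is uniform on $C$ and the other points are i.i.d.\ from $p$.

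We couple the two cases. Start from a uniform light pair $(p,C)$, and exchange the mass of $C$ with that of a uniformly chosen heavy circle, obtaining $p'$. By symmetry, $(p',C)$ is a uniform heavy pair. Use the same $x_1$, the same samples from $q$ and the same detector randomness in both cases. The total variation distance between $p$ and $p'$ is $\frac1{4\kappa}$, so the other $\kappa-1$ training points can all be made to agree with probability at least $1-\frac{\kappa-1}{4\kappa}>\frac34$.

When they agree, the detector gives the same answer in both cases, and by Step 2 it is wrong in at least one. Its error probability, averaged over $\mathcal P$, therefore exceeds $\frac12\cdot\frac34>\frac13$. Hence some $p\in\mathcal P$ has $m_p(\eps,\delta)>\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ties}}

\begin{proof}
For $w\in\{\frac1{2n},\frac1n\}$, let $p$ spread mass $w$ uniformly on a unit circle and put the remaining mass at its center. A ball of mass at most $\frac12$ about a point of the support must miss the center. It is therefore centered on the circle, has radius below $1$, and obeys \eqref{eq:arc}. As in Step 1 of Section~\ref{app:lower}, $p$ is $1$-regular and allows $p_\eps=\frac12$.

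Let $E$ be the event that exactly one training point lies on the circle. For both values of $w$ we have $\Pr[E]=nw(1-w)^{n-1}\ge\frac14$, and the law of $S$ given $E$ is the same. On $E$, let $B$ be the ball about that point which covers a quarter of the circle, and let $q$ be uniform on this arc. The radius of $B$ is $2\sin(\pi/8)<1$. So $q$ equals $p$ conditioned on $B$, and $p(B)$ is $\frac1{8n}$ or $\frac1{4n}$.

Take $\lambda=6n$ and $\gamma=\frac12$. The computation in Step 2, with $\kappa=2n$, shows that on $E$ no answer is correct for both values of $w$. For one of them, the detector therefore errs with probability at least $\frac12\cdot\frac14>\frac1{10}$.
\end{proof}

\end{document}
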